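# A SQUARE-ROOT LAW FOR THE COST OF HARMONIC BASES IN PARAMETERIZED GROUP EQUIVARIANT CNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalization bounds for parameterized group equivariant CNNs grow with the number of basis functions in which the filters are expanded. We determine how far this number can be reduced by giving up circular harmonics. Consider $M$ anti-aliased filters, supported within half the radius of a $K\times K$ window, whose rotations can all be approximated in operator norm by $N$ arbitrary basis functions. For groups of at least $4K$ rotations, we prove that

$$O\big(\min\{MN,\ \sqrt{MKN},\ K\sqrt N\}\big)$$

circular harmonics give the same accuracy up to a constant factor. For large $K$ and $C\ln^2K\le N\le K\min\{M,K\}$, we construct filters that require this many harmonics at a suitable accuracy, whatever radial profiles are used. For smaller groups, both statements hold up to a logarithmic factor. With at least $4K$ rotations, the separation also holds, up to a logarithm, for the actual generalization gap of a spectrally normalized layer under a worst-case Lipschitz loss.

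## 1 INTRODUCTION

Rotation equivariant networks apply each learned filter at several orientations (Cohen & Welling, 2016). Parameterized group equivariant CNNs (PG-CNNs) do so by expanding the filter in fixed basis functions, rotating the expansion, and sampling it on the pixel grid. The circular harmonics of Weiler et al. (2018) are *steerable*, meaning that their span is closed under rotation. The Fourier basis of Xie et al. (2022) is not.

Anonymous (2027, Theorem 4.4) bounds the generalization gap of a PG-CNN on $n$ samples by a quantity of order

$$\sqrt{\frac{\Delta}{n}\sum_l M_lN_l}.\tag{1}$$

Here layer $l$ has $M_l$ independent filters and $N_l$ basis functions, and $\Delta$ is logarithmic in the norms of the coefficients and basis functions. That paper compares two particular bases through their upper bounds. It does not determine how much a change of basis can reduce $N_l$ while preserving the filters that the network needs. Nor does it show that the true gap changes.

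We study these questions in a setting that favors harmonics: the basis must represent the target filters in every orientation. For the $L^2$ error of a single rotated filter, harmonics are then optimal (Perona, 1995). Errors propagate through a network by operator norms, however, and there the answer is governed by

$$H=H(M,K,N):=\min\{MN,\ \sqrt{MKN},\ K\sqrt N\}.$$

Our results concern large kernel sizes $K$ and target filters that are localized and anti-aliased in the sense of Section 3.2.

- **Matching bounds on the cost of steerability.** For at least $4K$ rotations, $O(H)$ harmonics replace any basis of size $N$, at a constant-factor loss in accuracy. For $C\ln^2K\le N\le K\min\{M,K\}$, some filters and accuracies require $\Omega(H)$ harmonics. Thus steerability costs a constant factor for one filter. For $M\ge K$ filters, it can raise $N$ to the geometric mean of $N$ and $K^2$. For smaller groups, each bound holds up to a logarithm.
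- **A separation in the true generalization gap.** For at least $4K$ rotations, consider spectrally normalized layers that approximate the constructed filters. Under a worst-case Lipschitz loss, a non-steerable basis has gap $O(\sqrt{N/n})$. Every harmonic basis has gap $\Omega(\sqrt{H/(n\ln K)})$ for $n\ge H$.
- **A remedy that parameter counting misses.** For targets of norm at most one, suitably weighted harmonics have a coefficient ball of metric entropy $O(N\ln(K/\varepsilon))$ at the approximation scale $\varepsilon$, however many harmonics are needed.

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 states the results. The appendices contain the proofs.

## 2 RELATED WORK

**Steerable approximation.** Steerable filters go back to Freeman & Adelson (1991), and truncated steerable expansions are used to compress equivariant networks (Cheng et al., 2018). The optimality results known to us use Hilbert norms. They include Perona's (1995) expansion of a rotated kernel, Ismagilov's (1968) bounds on widths, and equivariant Eckart–Young theorems (Hoyos et al., 2026). Ismagilov (1974) introduced trigonometric widths, which restrict the approximating space of scalar periodic functions to be spanned by characters. In our problem, each angular frequency may carry many freely chosen radial profiles.

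**Generalization of equivariant networks.** Behboodi & Cesa (2024) prove upper and lower Rademacher bounds for norm-constrained networks with one hidden layer. Sepliarskaia et al. (2024) bound the VC dimension of deep group convolutional networks with basis-expanded kernels. These results and (1) concern a given architecture. Our lower bounds hold for every steerable basis that represents the same targets.

**Techniques.** The example uses random projections (Johnson & Lindenstrauss, 1984) and the trace bound for the rank of a perturbed identity (Alon, 2009). The upper bound averages projections, as in Hilbert-space width theory, and combines this with results of Kiefer & Wolfowitz (1960) and Carl & Pajor (1988). Encoding labels in a Lipschitz function on a large packing is an idea used by Magen & Shamir (2023).

## 3 BACKGROUND

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $K$ exceeds an absolute constant. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ and its closed subgroups carry uniform probability measures. We write $\hat\psi(\xi)=\int\psi(x)e^{-i\xi\cdot x}dx$, and $R_\theta$ for rotation by $\theta$.

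### 3.1 Sampled group convolutions

A *filter* is a continuous function $\psi:\mathbb R^2\to\mathbb C$ that vanishes for $|x|\ge K/2$. Let $G$ be a finite subgroup of $\mathbb T$, or $\mathbb T$ itself. We call $G$ *fine* if $|G|\ge4K$. The layer generated by $\psi$ is

$$A_\psi:\ell_2(\mathbb Z^2)\to L^2(G;\ell_2(\mathbb Z^2)),\qquad A_\psi x=\big((\psi\circ R_g)|_{\mathbb Z^2}*x\big)_{g\in G}.$$

Its symbol is $S\psi(\xi,\theta)=\sum_{u\in\mathbb Z^2}\psi(R_\theta u)e^{-i\xi\cdot u}$. We measure errors by the operator norm at the worst orientation of the grid. By Plancherel's theorem, this seminorm is

$$\|\psi\|_G:=\max_\theta\|A_{\psi\circ R_\theta}\|=\max_\xi|S\psi(\xi,\cdot)|_G,\qquad |h|_G:=\max_\theta\|h(\theta+\cdot)\|_{L^2(G)}.$$

We have

$$\|h\|_{L^2(\mathbb T)}\le|h|_G\le\|h\|_\infty.\tag{2}$$

If $h$ is a trigonometric polynomial of degree below $|G|/2$, then $\|h(\theta+\cdot)\|_{L^2(G)}=\|h\|_{L^2(\mathbb T)}$ for every $\theta$.

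### 3.2 Filter banks and bases

A *circular harmonic* of frequency $k$ is a filter satisfying $\psi\circ R_\theta=e^{ik\theta}\psi$. Its radial profile is arbitrary. Every finite-dimensional steerable space is spanned by circular harmonics.

A *bank* is a set of filters $\Psi=\{\psi_1,\dots,\psi_M\}$. A basis has *accuracy* $\varepsilon$ for $\Psi$ if every $\psi_i\circ R_\theta$ is within $\varepsilon$ of its span in $\|\cdot\|_G$. Let $N_G(\Psi,\varepsilon)$ be the least size of such a basis. Let $N^{\rm h}_G(\Psi,\varepsilon)$ be the least size of one made of circular harmonics.

A bank is *$\varepsilon$-resolved* if each of its filters

1. vanishes for $|x|\ge K/4$,
2. is a sum of circular harmonics of frequencies $|k|\le K$, and
3. satisfies $|\hat\psi(\xi)|\le\varepsilon|\xi|^{-3}$ for $|\xi|\ge\pi$.

The first condition leaves room for a smooth window, and the other two limit aliasing. They are imposed on the targets only, and not on the basis functions.

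**Remark 1.** Complex filters are a convenience. In Sections 4.1 and 4.2, passing to real and imaginary parts changes $M$, the basis sizes and the accuracy by factors of at most two.

## 4 MAIN RESULTS

### 4.1 Lower bound for harmonic bases

We begin with a three-parameter example.

**Lemma 4.1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $m=\lfloor c_1K\rfloor$, and let $b,q,r$ be positive integers with $br\le m$ and $bq\le m$. There is a $K^{-2}$-resolved bank $\Psi$ of $br$ filters such that, for every $G$ and $0<\varepsilon\le1$,*

$$N_G^{\rm h}\Big(\Psi,\frac1{4\sqrt r}\Big)\ge c\,bqr,\qquad N_G(\Psi,\varepsilon)\le\begin{cases}C\varepsilon^{-2}(q+\ln K)&\text{if $G$ is fine},\\ C\varepsilon^{-2}q\ln K&\text{for every }G.\end{cases}$$

The second bound does not grow with $b$. The bank has $b$ blocks, which occupy different rings of the frequency plane and use different angular frequencies. A general basis function can serve all blocks at once, whereas a circular harmonic serves only one. Optimizing the parameters gives the lower bound.

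**Theorem 4.2.** *For every $\kappa\ge1$ there are $c_\kappa,C_\kappa>0$ such that the following holds. Fix $G$, and let $K\ge C_\kappa$ and $C_\kappa\ln^2K\le N\le K\min\{M,K\}$. There are $\varepsilon>0$ and an $\varepsilon$-resolved bank $\Psi$ of at most $M$ filters with $N_G(\Psi,\varepsilon)\le N$ and*

$$N_G^{\rm h}(\Psi,\kappa\varepsilon)\ge\begin{cases}c_\kappa H&\text{if $G$ is fine},\\ c_\kappa H/\ln K&\text{otherwise}.\end{cases}$$

*Proof.* See Appendix B for both statements. □

**Remark 2.** The bound applies after any pruning or SVD reduction that keeps the span steerable. For fine $G$, the competing basis has sampled convolution norms $O(\sqrt K)$ and needs coefficient vectors of norm at most $2$. Its saving is therefore not paid back through $\Delta$ in (1).

### 4.2 Matching upper bound

**Theorem 4.3.** *Let $\Psi$ be an $\varepsilon$-resolved bank of $M$ filters with $N_G(\Psi,\varepsilon)\le N$, where $N\ge1$ is an integer. Then*

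$$N_G^{\rm h}(\Psi,C\varepsilon)\le\begin{cases}CH&\text{if $G$ is fine},\\ CH\ln(KM)&\text{otherwise}.\end{cases}$$

*Proof.* See Appendix C. □

**Remark 3.** In Theorem 4.2, take $\kappa$ to be the accuracy constant of Theorem 4.3. For fine $G$, the two bounds then match up to absolute constants. In the stated range, the largest factor by which giving up steerability reduces $N_l$ in (1) has order $\min\{M,\sqrt{MK/N},K/\sqrt N\}$. The case $M=1$ extends the optimality of harmonics from $L^2$ to the operator norm, up to constants.

### 4.3 Consequences for generalization

For a finite-dimensional space $W$ of filters, define

$$\operatorname{Gap}_n(W)=\sup_{\mathcal L,\mathcal D}\ \mathbb E\sup_{\psi\in W,\ \|A_\psi\|\le1}\Big[\mathbb E_{\mathcal D}\mathcal L(A_\psi x,y)-\frac1n\sum_{i=1}^n\mathcal L(A_\psi x_i,y_i)\Big].$$

The samples are drawn independently from a distribution $\mathcal D$ with $\|x\|_2\le1$. The loss takes values in $[0,1]$ and is $1$-Lipschitz in its first argument, which is the type of loss covered by (1).

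**Lemma 4.4.** *If $d=\dim\{A_\psi:\psi\in W\}\ge1$, then*

$$\frac{c}{\sqrt{\ln K}}\min\Big\{1,\sqrt{\frac dn}\Big\}\le\operatorname{Gap}_n(W)\le C\sqrt{\frac dn}.$$

**Theorem 4.5.** *Let $G$ be fine, and let $\Psi$ and $\varepsilon$ be those constructed for Theorem 4.2. The span of some basis of accuracy $\varepsilon$ has gap at most $C\sqrt{N/n}$. For $n\ge H$, the span of every harmonic basis of accuracy $\kappa\varepsilon$ has gap at least $c_\kappa\sqrt{H/(n\ln K)}$.*

These target filters have norm $O(1)$. After a constant rescaling, their approximants belong to the normalized classes that define the gap.

Theorem 4.5 concerns all normalized filters in the span. A coefficient constraint can select a much smaller class, provided the harmonics are weighted correctly.

**Theorem 4.6.** *Under the assumptions of Theorem 4.3, suppose also that $\varepsilon\le1$ and $\|\psi_i\|_G\le1$ for all $i$. There are circular harmonics $\phi_t$ such that every $\psi_i\circ R_\theta$ is within $C\varepsilon$ of $\mathcal E=\{\sum_tw_t\phi_t:\|w\|_2\le1\}$, and the covering number satisfies*

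$$\ln\mathcal N(\mathcal E,\|\cdot\|_G,\varepsilon)\le CN\ln(K/\varepsilon).$$

*Consider any class of networks parameterized by $P$ filters from $\mathcal E$. Suppose its loss lies in $[0,1]$ and is $\lambda$-Lipschitz in the largest $\|\cdot\|_G$-distance between corresponding filters. With probability at least $1-\delta$, the gap of every network in the class is at most*

$$4\lambda\varepsilon+\sqrt{\frac{CPN\ln(K/\varepsilon)+\ln(1/\delta)}{2n}}.$$

*Proof.* Appendix D proves Lemma 4.4 and Theorems 4.5 and 4.6. □

**Remark 4.** The term $4\lambda\varepsilon$ does not decay with $n$. It has the same order as the Lipschitz bound on the cost of approximating the filters. At this accuracy, a filter costs $O(N\ln(K/\varepsilon))$, while (1) can charge order $K\sqrt N$ for every harmonic basis.

## 5 CONCLUSION

For resolved banks and fine groups, the worst-case number of circular harmonics that replace $N$ arbitrary basis functions has order $\min\{MN,\sqrt{MKN},K\sqrt N\}$, in the range of Theorem 4.2. Under spectral normalization, this cost appears in the worst-case generalization gap. The results are asymptotic in $K$, and we do not claim that the particular Fourier basis of Xie et al. (2022) attains the saving. The exact logarithmic factors for small groups remain open.

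## REFERENCES

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18, 2009.

Anonymous. Generalization bounds for parameterized group equivariant convolutional neural networks. Submission to ICLR, 2027.

A. Behboodi and G. Cesa. On the sample complexity of one hidden layer networks with equivariance, locality and weight sharing. arXiv:2411.14288, 2024.

B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94, 1988.

X. Cheng, Q. Qiu, R. Calderbank, and G. Sapiro. RotDCF: Decomposition of convolutional filters for rotation-equivariant deep networks. arXiv:1805.06846, 2018.

T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

W. Freeman and E. Adelson. The design and use of steerable filters. *IEEE TPAMI*, 13, 1991.

P. Hoyos et al. Exact symmetry as algebra: Group-structured tensors that enforce physical selection rules. arXiv:2605.20440, 2026.

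R. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.*, 2, 1968.

R. Ismagilov. Diameters of sets in normed linear spaces and the approximation of functions by trigonometric polynomials. *Russian Math. Surveys*, 29, 1974.

W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 97, 1986.

P. Perona. Deformable kernels for early vision. *IEEE TPAMI*, 17, 1995.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

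A. Sepliarskaia, S. Langer, and J. Schmidt-Hieber. On the VC dimension of deep group convolutional neural networks. arXiv:2410.15800, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. Weiler, F. Hamprecht, and M. Storath. Learning steerable filters for rotation equivariant CNNs. *CVPR*, 2018.

Q. Xie, Q. Zhao, Z. Xu, and D. Meng. Fourier series expansion based filter parametrization for equivariant convolutions. *IEEE TPAMI*, 45, 2022.

## A TOOLS

### A.1 Known inequalities

**Optimal design** (Kiefer & Wolfowitz, 1960). Let finitely many positive semidefinite $d\times d$ matrices $\Gamma_j$ have a positive definite sum. Then some convex combination $\Gamma_\nu=\sum_j\nu_j\Gamma_j$ satisfies $\operatorname{tr}(\Gamma_\nu^{-1}\Gamma_j)\le d$ for all $j$. This is the first-order condition for maximizing $\ln\det\Gamma_\nu$.

**Carl–Pajor inequality** (Carl & Pajor, 1988, in dual form). Let $v_1,\dots,v_p$ have norm at most $\varrho$ in a real Hilbert space, and let $1\le s\le p$. There is a subspace $U\subset\mathbb R^p$ of dimension at most $s$ such that, for every $z$,

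$$\operatorname{dist}_{\ell_\infty}\big((\langle v_j,z\rangle)_j,U\big)\le C\varrho\sqrt{\ln(1+p/s)/s}\,\|z\|.$$

**Bernstein's inequality** (Vershynin, 2018, Section 2.8). A sum of independent centered real variables exceeds $u$ in modulus with probability at most $2\exp(-c\min\{u^2/v,u/\beta\})$. One may take $v$ to be the total variance and $\beta$ a uniform bound on the variables. Alternatively, one may take $v$ to be the sum of their squared subexponential norms and $\beta$ the largest such norm. For complex sums, we treat real and imaginary parts separately.

**Random signs** (Pinelis, 1994). For vectors $v_t$ in a Hilbert space and independent uniform signs $\sigma_t$,
$$\Pr\Big(\Big\|\sum_t\sigma_tv_t\Big\|>u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_t\|v_t\|^2}\Big).$$

**Dual Sudakov inequality** (Pajor & Tomczak-Jaegermann, 1986). Let $L$ be a linear map from a Euclidean space to a seminormed space, and let $g$ be standard Gaussian. The image of the unit ball has log-covering number at most $C(\mathbb E\|Lg\|/\eta)^2$ at scale $\eta$.

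### A.2 Interpolation and windowing

Put $J=4K$ and $\rho_j=2\pi j/J$. Let $\mathcal V=2\mathcal F_{2K}-\mathcal F_K$ be the de la Vallée Poussin kernel, where $\mathcal F_s(\rho)=\sum_{|k|<s}(1-|k|/s)e^{ik\rho}\ge0$. It has degree below $2K$, Fourier coefficients equal to one for $|k|\le K$, and $L^1$ norm at most $3$. Averaging over the points $\rho_j$ integrates polynomials of degree below $J$ exactly. Hence every trigonometric polynomial $h$ of degree at most $K$, scalar or vector-valued, satisfies

$$h(\rho)=\frac1J\sum_{j=1}^J\mathcal V(\rho-\rho_j)h(\rho_j),\qquad\text{and}\qquad\frac1J\sum_{j=1}^J|\mathcal V(\rho-\rho_j)|\le3.\tag{3}$$

Fix a smooth radial function $\Omega$ that equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$. For $0<s\le K$ and bounded integrable $F$, define the filter

$$E_sF(x)=\Omega(x/s)\,(2\pi)^{-2}\int F(\zeta)e^{i\zeta\cdot x}d\zeta.$$

The map $E_s$ commutes with rotations. Its Fourier transform is $\omega_s*F$, where $\omega_s(\eta)=(2\pi)^{-2}s^2\hat\Omega(s\eta)$. We have $\int\omega_s=1$, and $c_0:=\|\omega_s\|_1\ge1$ does not depend on $s$. Poisson summation for $\Omega(\cdot/s)$ gives

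$$S(E_sF)(\xi,\theta)=\int\omega_s(\eta)\sum_{u\in\mathbb Z^2}F\big(R_\theta(\xi-\eta+2\pi u)\big)\,d\eta.\tag{4}$$

Suppose $F$ vanishes for $|\zeta|\ge\pi$. For each $\eta$, at most one $u$ contributes, and it is the same for all $\theta$. Identifying $\mathbb R^2$ with $\mathbb C$, Minkowski's inequality gives

$$\|E_sF\|_G\le c_0\sup_{\rho>0}\big|\theta\mapsto F(\rho e^{i\theta})\big|_G.\tag{5}$$

## B THE LOWER BOUND

### B.1 Proof of Lemma 4.1

**Step 1: Construct the bank.** For $j,k\in[m]$, define

$$F_{jk}(\rho e^{i\theta})=\mathbf 1\Big[1+\frac{j-1}m\le\rho<1+\frac jm\Big]e^{ik\theta},\qquad\psi_{jk}=E_{K/2}F_{jk}.$$

Each $\psi_{jk}$ is a circular harmonic of frequency $k$. The rings are disjoint, so (5) gives, for every $G$,

$$\Big\|\sum_{j,k}y_{jk}\psi_{jk}\Big\|_G\le c_0\max_j\Big|\sum_ky_{jk}e^{ik\theta}\Big|_G.\tag{6}$$

Split the rings $[br]$ into $b$ blocks of size $r$, and the frequencies $[bq]$ into $b$ blocks of size $q$. Pair the blocks in order. Let $I_j$ be the frequency block paired with the block of ring $j$. The bank consists of

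$$\psi_j=q^{-1/2}\sum_{k\in I_j}\psi_{jk},\qquad j\in[br].$$

The first two conditions of Section 3.2 hold by construction. For the third, note that $|\xi-\zeta|\ge|\xi|/3$ when $|\xi|\ge\pi$ and $|\zeta|\le2$. Since $|\omega_s(\eta)|\le Cs^{-3}|\eta|^{-5}$,

$$|\hat\psi_j(\xi)|\le C\sqrt q\,K^{-3}|\xi|^{-5}\le K^{-2}|\xi|^{-3}.$$

**Step 2: Build a small general basis.** Let $Z_j$, $j\in[br]$, be independent $N\times q$ matrices with independent centered Gaussian entries of variance $1/N$. Index the columns of $Z_j$ by $I_j$, and put

$$\phi_t=\sum_j\sum_{k\in I_j}Z_j(t,k)\psi_{jk},\qquad t\in[N].$$

The filter $\psi_j\circ R_\theta$ has the unit coefficient vector $z_j(\theta)=q^{-1/2}(e^{ik\theta})_{k\in I_j}$ on ring $j$. Approximate it by $\sum_tw_t\phi_t$ with $w=Z_jz_j(\theta)$. On ring $i$, the error has coefficient vector

$$D_{ij}z_j(\theta),\qquad D_{ij}:=Z_i^\top Z_j-\delta_{ij}I.$$

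For fixed real unit vectors $v,v'$ and $0<u\le1$, Bernstein's inequality gives

$$\Pr(|v^\top D_{ij}v'|>u)\le2e^{-cNu^2}.\tag{7}$$

Suppose $G$ is fine. Take a $1/4$-net of the unit sphere of $\mathbb R^q$ with at most $9^q$ points. The norm of a matrix is at most twice the maximum modulus of its bilinear form on this net. For $N\ge C\varepsilon^{-2}(q+\ln K)$, a union bound in (7) gives a realization with $\|D_{ij}\|\le\varepsilon/c_0$ for all $i,j$. By (6), this basis has accuracy $\varepsilon$. Also $\|Z_j\|\le\sqrt2$, which together with (6) gives the norm bounds in Remark 2.

For arbitrary $G$, by (2) and (6) it suffices to bound

$$\big|\sqrt q\,z_i(\theta')^\top D_{ij}z_j(\theta)\big|\le\varepsilon/c_0\qquad\text{for all }i,j,\theta,\theta'.$$

By (3) in both angles, we may check this on $J^2$ pairs of angles at the cost of a factor $9$. Separate real and imaginary parts and apply (7) with $u=\varepsilon/(36c_0\sqrt q)$. The union bound succeeds for $N\ge C\varepsilon^{-2}q\ln K$.

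**Step 3: Test on the rings.** Put $\xi_i=(1+(i-\frac12)/m,\,0)$ and $\chi_i(\psi)=S\psi(\xi_i,0)$. We claim that

$$|\chi_j(\psi_{jk})-1|\le\frac12,\qquad\sum_j|\chi_i(\psi_{jk})|\le c_0.\tag{8}$$

The second inequality follows from (6) for the trivial group, with suitable coefficients of modulus one.

For the first, consider the inner sum in (4) at $(\xi_j,0)$. If $|\eta|<1/(2m)$, then $\xi_j-\eta$ lies in ring $j$ and has argument at most $2|\eta|$ in modulus. The sum then differs from $1$ by at most $2m|\eta|$. For other $\eta$, it differs from $1$ by at most $2\le4m|\eta|$. Thus

$$|\chi_j(\psi_{jk})-1|\le4m\int|\omega_{K/2}(\eta)||\eta|\,d\eta\le Cm/K.$$

Choosing $c_1$ small proves (8).

**Step 4: Bound the rank.** Let $W=\bigoplus_kW_k$ be a harmonic span of accuracy $1/(4\sqrt r)$, decomposed by frequency. Choose approximants $w_j=\sum_kw_{jk}$ of $\psi_j$, with $w_{jk}\in W_k$. By (2) and Parseval's identity, for all $i,j$,

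$$\sum_{k\in I_j}\big|\sqrt q\,\chi_i(w_{jk})-\chi_i(\psi_{jk})\big|^2\le\frac q{16r}.\tag{9}$$

For $k\in[bq]$, form the $r\times r$ matrices $B_k=(\chi_i(\psi_{jk}))$ and $B'_k=(\sqrt q\,\chi_i(w_{jk}))$. Here $i,j$ range over the ring block paired with the block of $k$. Let $B$ and $B'$ be the direct sums over $k$, both of size $p=bqr$.

Summing (9) over the $br^2$ pairs $(i,j)$ in a common block gives $\|B'-B\|_F^2\le p/16$. By (8), $\operatorname{Re}\operatorname{tr}B\ge p/2$ and $\|B\|_F\le c_0\sqrt p$. Hence $|\operatorname{tr}B'|\ge p/4$, and

$$\dim W\ge\sum_k\operatorname{rank}B'_k=\operatorname{rank}B'\ge\frac{|\operatorname{tr}B'|^2}{\|B'\|_F^2}\ge\frac{bqr}{16(c_0+1)^2}.\tag{10}$$

□

### B.2 Proof of Theorem 4.2

First let $G$ be fine. Put

$$M'=\min\{M,m\},\qquad N'=\min\{N,mM'\},\qquad q_*=\min\{N',\sqrt{mN'/M'}\}.$$

Then $M'\ge c\min\{M,K\}$, $N'\ge cN$, $q_*\ge\sqrt{N'}$ and $M'q_*\ge N'$. For a small $\gamma=\gamma(\kappa)\in(0,1)$, choose

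$$r=\lfloor N'/q_*\rfloor,\qquad b=\lfloor M'q_*/N'\rfloor,\qquad q=\lfloor\gamma q_*\rfloor,\qquad\varepsilon=\frac1{4\kappa\sqrt r}.$$

For large $C_\kappa$, the three integers are positive and $\varepsilon\ge K^{-2}$. Also $br\le M'\le m$ and $bq\le M'q_*^2/N'\le m$, so Lemma 4.1 applies. Since $rq\le\gamma N$ and $r\le\sqrt N$,

$$N_G(\Psi,\varepsilon)\le C\kappa^2(\gamma N+\sqrt N\ln K)\le N$$

when $\gamma$ is small and $C_\kappa$ is large. On the other hand,

$$bqr\ge\frac\gamma8M'q_*=\frac\gamma8\min\{M'N',\sqrt{mM'N'}\}\ge c\gamma H.$$

For other $G$, make the same choices with $N/\ln K$ in place of $N$. Then $N_G(\Psi,\varepsilon)\le C\kappa^2rq\ln K\le N$, and $bqr\ge c\gamma H(M,K,N/\ln K)\ge c\gamma H/\ln K$. □

## C THE UPPER BOUND

### C.1 Reduction to finitely many rings

Let $X$ be the space of $J$-tuples $f=(f_j)$ of polynomials $f_j(\theta)=\sum_{|k|<2K}f_{jk}e^{ik\theta}$, with norm $\|f\|=\max_j|f_j|_G$. Rotations act on $X$ by shifting $\theta$. An element $h$ is *pure* of frequency $k$ if its $j$-th component is $h(j)e^{ik\theta}$ for scalars $h(j)$.

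**Lemma C.1.** *There are linear maps $\Lambda$ from filters to $X$ and $\Sigma$ from $X$ to filters that commute with rotations and satisfy $\|\Lambda\|\le3$ and $\|\Sigma\|\le3c_0$. For every $\varepsilon$-resolved $\psi$, we have $\|\psi-\Sigma\Lambda\psi\|_G\le C\varepsilon$.*

*Proof.* Put $(\Lambda\psi)_j=\mathcal V*S\psi((\rho_j,0),\cdot)$. Put $\Sigma f=E_KF$, where

$$F(\rho e^{i\theta})=\mathbf 1[0<\rho<\pi]\,\frac1J\sum_j\mathcal V(\rho-\rho_j)f_j(\theta).$$

Both maps commute with rotations. Their norm bounds follow from $\|\mathcal V\|_1\le3$, (3) and (5).

If $\psi$ is resolved, then $S\psi((\rho,0),\theta)$ has degree at most $K$ in both variables. For $f=\Lambda\psi$ and $0<\rho<\pi$, (3) and Poisson summation therefore give

$$F(\rho e^{i\theta})=S\psi((\rho,0),\theta)=\sum_{u\in\mathbb Z^2}\hat\psi\big(R_\theta((\rho,0)+2\pi u)\big).$$

The terms with $u\ne0$ total at most $\varepsilon\sum_{u\ne0}(\pi|u|)^{-3}$. Thus $|F(\zeta)-\hat\psi(\zeta)|\le C\varepsilon(1+|\zeta|)^{-3}$ for all $\zeta\ne0$. Since $\Omega(\cdot/K)=1$ on the support of $\psi$, we have $\psi=E_K\hat\psi$. Applying (4) to $F-\hat\psi$ completes the proof. □

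### C.2 Averaging an arbitrary basis

**Lemma C.2.** *Let $\mathcal B\subset X$ be closed under shifts and lie within distance $\delta$ of a subspace $V$ with $\dim V\le N$, where $N\ge1$. There are finitely many pure elements $h_t$ with $\sum_t|h_t(j)|^2\le2N$ for every $j$, such that each $f\in\mathcal B$ has a coefficient vector $\alpha$ satisfying*

$$\Big\|f-\sum_t\alpha_th_t\Big\|\le\delta,\qquad\|\alpha\|_2\le\|f\|+\delta,\qquad\Big(\sum_{t>2N}|\alpha_t|^2\Big)^{1/2}\le2\delta.$$

*Proof.* We may assume $V\ne0$. Fix a basis of $V$, and let $\Gamma_j$ be the $L^2(\mathbb T)$ Gram matrix of its $j$-th components. Average the optimal design weights with the uniform weights. This gives positive weights $\nu_j$, summing to one, with $\operatorname{tr}(\Gamma_\nu^{-1}\Gamma_j)\le2N$.

Give $X$ the shift-invariant inner product $\langle f,y\rangle=\sum_j\nu_j\langle f_j,y_j\rangle_{L^2(\mathbb T)}$. By (2), its norm satisfies $|f|_\nu\le\|f\|$. Let $Q_\theta$ be the orthogonal projection onto the shift of $V$ by $\theta$, and put $T=\int_{\mathbb T}Q_\theta\,d\theta$. Then $0\preceq T\preceq I$, $\operatorname{tr}T\le N$, and $T$ commutes with shifts. It therefore has an orthonormal basis of pure eigenvectors $u_t$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

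Set $h_t=\sqrt{\mu_t}\,u_t$. If $\Pi_j:X\to L^2(\mathbb T)$ extracts component $j$, then

$$\sum_t|h_t(j)|^2=\int\operatorname{tr}(\Pi_jQ_\theta\Pi_j^*)\,d\theta=\operatorname{tr}(\Gamma_\nu^{-1}\Gamma_j)\le2N.$$

Fix $f\in\mathcal B$. By shift invariance, for every $\theta$ there is $e_\theta$ with $\|e_\theta\|\le\delta$ and $f-e_\theta\in\operatorname{range}Q_\theta$. Hence $f-Q_\theta f=e_\theta-Q_\theta e_\theta$, which first gives

$$\sum_t(1-\mu_t)|\langle f,u_t\rangle|^2=\int|f-Q_\theta f|_\nu^2\,d\theta\le\delta^2.\tag{11}$$

Next, let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|$ under this inner product. For every $y\in X$,

$$|\langle f-Q_\theta f,y\rangle|\le\delta\|y\|_*+\delta|Q_\theta y|_\nu.$$

Averaging over $\theta$ and applying Cauchy–Schwarz gives

$$|\langle f-Tf,y\rangle|\le\delta\|y\|_*+\delta|T^{1/2}y|_\nu.$$

The right side is the support function of the compact convex set $\{e+T^{1/2}z:\|e\|\le\delta,\ |z|_\nu\le\delta\}$. Thus $f-Tf=e+T^{1/2}z$ for some such $e$ and $z$.

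Take $\alpha_t=\sqrt{\mu_t}\langle f,u_t\rangle+\langle z,u_t\rangle$. The first two inequalities follow. For $t>2N$, we have $\mu_t\le1/2\le1-\mu_t$, so (11) gives the third. □

### C.3 A width estimate

**Lemma C.3.** *Let $v_1,\dots,v_p$ lie in a complex Hilbert space, and put $t=\sum_j\|v_j\|^2$. There is a subspace $U\subset\mathbb C^p$ of dimension at most $C\sqrt t$ such that, for every $z$, the vector $(\langle v_j,z\rangle)_j$ is within $2\|z\|$ of $U$ in $\ell_\infty$.*

*Proof.* It suffices to prove the real version with error $\|z\|$. We then apply it to the real and imaginary parts of the coordinates and take the complex span.

If $t\le1$, take $U=0$. Otherwise put $s=\sqrt t$. Fewer than $s$ vectors have $\|v_j\|^2>s$, and we keep their coordinates exactly. For each $i\ge0$ with $2^i<s$, group the vectors satisfying

$$s2^{-i-1}<\|v_j\|^2\le s2^{-i}.$$

This group has at most $2^{i+1}s$ members. Allocate $s_i=\lceil C_1(i+1)2^{-i}s\rceil$ dimensions to it. If it has at most $s_i$ members, keep it exactly. Otherwise, the Carl–Pajor inequality gives squared error at most

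$$\frac{C\ln(1+2\cdot4^i)}{C_1(i+1)}\|z\|^2\le\|z\|^2$$

for a large absolute $C_1$. All remaining vectors have norm at most one, and we set their coordinates to zero.

The groups occupy disjoint coordinates, so their errors do not add. The total dimension is at most $s+\sum_is_i\le Cs$. □

### C.4 Proof of Theorem 4.3

**Step 1: Pass to a matrix problem.** The map $\Sigma$ sends pure elements to circular harmonics, and harmonic spans are closed under rotation. By Lemma C.1, it suffices to approximate each $f^i=\Lambda\psi_i$ within $C\varepsilon$ by a common span of few pure elements.

The $f^i$ lie exactly in the span of at most $4K\min\{M,J\}$ pure elements. This is $O(H)$ if $N>K\min\{M,K\}$. We may therefore assume $N\le K\min\{M,K\}$, which implies $N\le H$.

The shifts of the $f^i$ lie within $\delta=3\varepsilon$ of a subspace of dimension at most $N$. Rescale so that $\delta=1/2$, apply Lemma C.2, and retain the $h_t$ with $t\le2N$. It remains to approximate $g^i=\sum_{t>2N}\alpha^i_th_t$ within $O(1)$.

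Among the indices $t>2N$ of frequency $k$, form the vectors $a_{kj}=(h_t(j))_t$ and $c_{ki}=(\overline{\alpha^i_t})_t$. For all $i$ and $j$,

$$g^i_{jk}=\langle a_{kj},c_{ki}\rangle,\qquad\sum_k\|a_{kj}\|^2\le2N,\qquad\sum_k\|c_{ki}\|^2\le1.\tag{12}$$

We replace each $J\times M$ matrix $(g^i_{jk})_{j,i}$ by a matrix $Y_k$. The resulting approximants lie in the span of $\sum_k\operatorname{rank}Y_k$ pure elements.

**Step 2: Fine groups.** Here the squared error is $\max_{i,j}\sum_k|g^i_{jk}-Y_k(j,i)|^2$. We give one construction for each term of $H$.

(a) Keep column $i$ at frequency $k$ if $\|c_{ki}\|^2>1/N$, and set it to zero otherwise. At most $MN$ columns remain. By (12), the squared error is at most $2$.

(b) For each $k$, apply Lemma C.3 to the vectors $(a_{kj})_j$ and approximate the columns. Entry $(j,i)$ has error at most $2\|c_{ki}\|$, so the squared error is at most $4$. The total rank is at most

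$$C\sum_k\Big(\sum_j\|a_{kj}\|^2\Big)^{1/2}\le C\sqrt{4K\cdot2NJ}\le CK\sqrt N.$$

(c) For each $k$, apply Lemma C.3 to $(\sqrt N\,c_{ki})_i$, with $z=a_{kj}/\sqrt N$, and approximate the conjugated rows. Entry $(j,i)$ has error at most $2\|a_{kj}\|/\sqrt N$, so the squared error is at most $8$. The total rank is at most

$$C\sum_k\Big(N\sum_i\|c_{ki}\|^2\Big)^{1/2}\le C\sqrt{MKN}.$$

The best of the three constructions proves the theorem for fine $G$.

**Step 3: Arbitrary groups.** Put $\ell=\ln(KM)$. By (2), it suffices to bound

$$\Big|\sum_k\big(g^i_{jk}-Y_k(j,i)\big)e^{ik\theta}\Big|$$

uniformly in $i,j,\theta$. By (3) with $2K$ in place of $K$, we need only consider $8K$ angles, hence $32K^2M$ triples. In both cases below, the random part of this sum satisfies Bernstein's inequality with $v,\beta\le C/\ell$. A union bound then makes it $O(1)$ at all triples with probability at least $3/4$.

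*Case $MN\le K$, where $H=MN$.* Set to zero all entries with $\|a_{kj}\|>N\|c_{ki}\|$. For each $i,j$, their moduli sum to at most $\sum_k\|a_{kj}\|^2/N\le2$.

Now retain column $(k,i)$ independently with probability $p_{ki}=\min\{1,\ell N\|c_{ki}\|^2\}$, and divide it by $p_{ki}$ if retained. Only columns with $0<p_{ki}<1$ contribute random error. These errors are centered, are bounded by $1/\ell$, and have total variance at most $2/\ell$. By Markov's inequality, at most $2\ell MN$ columns are retained with probability at least $1/2$. Some realization satisfies both the rank bound and the error bound.

*Case $MN>K$.* Put $\tau=\sqrt{N\min\{M,K\}/K}\ge1$, so that $H=K\tau$. If $M>K$, let $U_k$ be the span of the $a_{kj}$ with $\|a_{kj}\|^2>\tau$. If $M\le K$, let it be the span of the $c_{ki}$ with $\|c_{ki}\|^2>\tau/N$. Write a prime for projection onto $U_k^\perp$. In either case, (12) gives

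$$\sum_k\dim U_k\le8K\tau,\qquad\sum_k\|a'_{kj}\|^2\|c'_{ki}\|^2\le2\tau\quad\text{for all }i,j.$$

Keep the $U_k$ part of each inner product exactly. Replace $\langle a'_{kj},c'_{ki}\rangle$ by $\langle Z_ka'_{kj},Z_kc'_{ki}\rangle$, where the independent matrices $Z_k$ have $s=\lceil\tau\ell\rceil$ rows and independent centered Gaussian entries of variance $1/s$.

Each row of $Z_k$ contributes a centered error of subexponential norm at most $C\|a'_{kj}\|\|c'_{ki}\|/s$. Thus $v\le C\tau/s\le C/\ell$ and $\beta\le C\sqrt\tau/s\le C/\ell$. The total rank is at most $8K\tau+4Ks\le C\ell H$. □

## D GENERALIZATION

### D.1 Proof of Lemma 4.4

The unit ball of a complex $d$-dimensional normed space has an $\eta$-cover of size $(3/\eta)^{2d}$ for $\eta\le1$. Symmetrization and Dudley's entropy integral give the upper bound.

For the lower bound, choose filters $\phi_1,\dots,\phi_d\in W$ whose layers are linearly independent. Let $\Gamma(\xi)$ be the Gram matrix of the functions $S\phi_t(\xi,\cdot)$ in $L^2(G)$. Let $\Xi=\{\rho_1,\dots,\rho_J\}^2$. Applying (3) in both coordinates of $\xi$ gives

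$$\Big\|\sum_tw_tA_{\phi_t}\Big\|\le9\max_{\xi\in\Xi}\|\Gamma(\xi)^{1/2}w\|.$$

In particular, $\sum_{\xi\in\Xi}\Gamma(\xi)$ is positive definite. Choose an optimal design $\nu$ on $\Xi$, and change the basis so that $\Gamma_\nu=I$. Then $\operatorname{tr}\Gamma(\xi)\le d$ on $\Xi$.

Choose a unit image $x$ whose power spectrum is $\nu$ convolved with a sufficiently narrow probability density. By continuity of $\Gamma$, we have $\|\sum_tw_tA_{\phi_t}x\|\ge\|w\|/2$ for all $w$.

For $\sigma\in\{\pm1\}^d$, put $A_\sigma=d^{-1/2}\sum_t\sigma_tA_{\phi_t}$. By the random-sign inequality and a union bound over $\Xi$, at least half of the sign vectors satisfy $\|A_\sigma\|\le\beta:=C\sqrt{\ln K}$. This set is closed under negation. A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. Hence the set contains $2^p$ vectors at pairwise Hamming distance at least $d/4$, for an integer $p\ge\max\{1,cd\}$.

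Index the corresponding outputs $A_\sigma x/\beta$ as $z_s$, $s\in\{0,1\}^p$. They come from normalized layers and are separated by at least $\gamma=1/(2\beta)$. Let the input always be $x$, let the label $(i,b)$ be uniform on $[p]\times\{0,1\}$, and define

$$\mathcal L(z,(i,b))=\min\big\{\gamma,\ \operatorname{dist}(z,\{z_s:s_i=b\})\big\}.$$

This loss is $1$-Lipschitz, and $\mathcal L(z_s,(i,b))=\gamma\mathbf 1[s_i\ne b]$.

Let $Y_i$ be the number of labels $(i,1)$ in the sample minus the number of labels $(i,0)$. Maximizing over $s$ gives the gap $\frac\gamma{2n}\sum_i|Y_i|$. With $v=n/p$, we have $\mathbb EY_i^2=v$ and $\mathbb EY_i^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|Y_i|\ge v/\sqrt{1+3v}$. The expected gap is therefore at least $\gamma/(2\sqrt{1+3n/p})$. □

### D.2 Proof of Theorem 4.5

The first assertion follows from Lemma 4.4 with $d\le N$.

For the second, use the notation of Step 4 in Appendix B.1. Let $w=\sum_{k=1}^mw_k$ with $w_k\in W_k$. Since $G$ is fine, $A_w=0$ implies $\chi_i(w_k)=0$ for all $i,k$. The linear map $w\mapsto(\chi_i(w_k))_{i,k}$ therefore factors through $w\mapsto A_w$. Its rank is at least $\operatorname{rank}B'$, so (10) gives $d\ge c_\kappa H$. Lemma 4.4 completes the proof. □

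### D.3 Proof of Theorem 4.6

Apply Lemma C.2 to the shifts of the $\Lambda\psi_i$, with $\delta=3\varepsilon$. Since $\dim X\le16K^2$, we may replace $N$ there by $\min\{N,16K^2\}$. The coefficient vectors have norm at most $6$, and their tails have norm at most $6\varepsilon$. Put

$$\phi_t=\begin{cases}12\,\Sigma h_t,&t\le2N,\\ 12\varepsilon\,\Sigma h_t,&t>2N.\end{cases}$$

The rescaled coefficients have norm at most one, so Lemma C.1 gives the approximation claim.

We have $\mathcal E\subset\mathcal E_0+\mathcal E_1$, where the two sets are the unit coefficient balls for $t\le2N$ and $t>2N$. By Cauchy–Schwarz, $\mathcal E_0$ has radius at most $C\sqrt N$. Its real dimension is at most $4N$, so its log-covering number at scale $\varepsilon/2$ is at most $CN\ln(K/\varepsilon)$.

For $\mathcal E_1$, take independent standard complex Gaussians $g_t$. At each component and angle, $\sum_{t>2N}g_th_t$ has variance $O(N)$. Taking a maximum over $J$ components and $8K$ angles gives

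$$\mathbb E\Big\|\sum_{t>2N}g_t\phi_t\Big\|_G\le C\varepsilon\sqrt{N\ln K}.$$

By the dual Sudakov inequality, the log-covering number of $\mathcal E_1$ at scale $\varepsilon/2$ is at most $CN\ln K$. Adding the two covers proves the entropy bound.

Finally, every subset of $\mathcal E^P$ has an internal $2\varepsilon$-cover of log-size at most $CPN\ln(K/\varepsilon)$. Apply Hoeffding's inequality and a union bound on this cover. Moving to a point of the cover changes each of the empirical and population losses by at most $2\lambda\varepsilon$. □
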